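\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title*{Tensor recovery from measurements of low hierarchical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\abstract{A Gaussian measurement of a tensor of order $d$ and mode size $n$ involves $n^d$ random numbers. For large $d$ one therefore uses sensing tensors which are themselves of low rank $k$; tensor completion is an instance with $k=1$. We determine, up to logarithmic factors, how large $k$ has to be when the sensing tensors and the unknown are represented on the same binary dimension tree. First, a method which approximates every tensor within a factor $K$ of its best rank $4$ error must use $m$ measurements with $Km^{3/2}\geq c\exp(cd/(k\log 2k))$. This holds for adaptive, exact and arbitrarily ill-conditioned measurements. Second, the tensor restricted isometry property (TRIP) requires much more. For tensor trains of rank $r\geq2$, with $n$ and $r$ polynomially bounded in $d$, polynomially many measurements can have the TRIP only if $k\geq d^2nr^2$ up to logarithmic factors. Random hierarchical sensing tensors attain both thresholds, the first with a least squares decoder that is not claimed to be efficient. The main tool is an inequality for the nuclear norm of a random sum of matrices, which controls the whole linear span of the sensing tensors.}

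\section{Introduction}

Compressed sensing recovers sparse vectors and low rank matrices from a number of linear measurements close to their number of parameters \cite{FR,RFP}. Rauhut, Schneider and Stojanac \cite{RSS14} extended this programme to tensors $\bu\in\cH_d=\bigotimes_{i=1}^d\mathbb{R}^n$ of low rank in the {\em hierarchical Tucker} (HT) and {\em tensor train} (TT) formats \cite{Hack,HK,Os}. The data are
$$(\cA\bu)_i=\langle\ba_i,\bu\rangle\ ,\qquad i=1,\ldots,m\ ,$$
and we call the $\ba_i$ {\em sensing tensors}. Their analysis, like much later work \cite{RSS17,BZ,QWZ}, rests on the {\em tensor restricted isometry property} (TRIP).

Hierarchical formats are meant for orders $d$ at which $n^d$ numbers cannot be stored, and here a difficulty pointed out in \cite{RSS14} arises. Gaussian maps have the TRIP but are too expensive to apply. Sampling entries is cheap but does not give the TRIP. Between these extremes lie the sensing tensors of hierarchical rank $k$, for which a measurement of a rank $r$ tensor costs a polynomial in $d,n,k,r$. We ask how large $k$ must be if the sensing tensors may otherwise be designed freely.

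Positive results are known for particular random ensembles. Tree structured sketches were introduced in \cite{Ahle} and Gaussian tensor train projections in \cite{RR}. Recent work shows that a rank proportional to $d$ suffices for one-sided subspace embeddings \cite{CDF,CEMT}; see \cite{EKN} for a survey. The negative results known to us concern either specific distributions \cite{Ahle,MA} or the case $k=1$. The closest is due to Meyer, Swartworth and Woodruff \cite{MSW}. They prove exponential lower bounds for adaptive rank one queries, under an assumption on the condition number of the queries. Removing such an assumption is a real difficulty, because linear combinations of low rank tensors with large coefficients can have a structure quite different from that of the summands. Nor is there an algebraic obstruction: tensors of exactly low rank are determined by polynomially many generic rank one measurements \cite{HS}.

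We prove lower bounds for all designs on a given dimension tree, the same tree being used for the unknown. They reveal two different thresholds.

The first concerns {\em stability}. Quasi-optimal approximation by tensors of rank $r\geq4$, and even a rough estimate of the norm, requires $\exp(cd/(k\log2k))$ measurements (Theorem~\ref{thm:adaptive}). The measurements may be adaptive and exact, and nothing is assumed about their scaling, their conditioning or the decoder. The second concerns the {\em TRIP}. For tensor trains of rank $r\geq2$, and $nr^2\leq k\leq d^2nr^2$, it requires $\exp(d\sqrt{nr^2/k})$ measurements, up to logarithmic factors in the exponent (Theorem~\ref{thm:trip}, which also covers the HT format). Both exponents are attained up to logarithmic factors (Theorem~\ref{thm:upper}). If $n$ and $r$ are polynomially bounded in $d$, then stable recovery from polynomially many measurements begins at $k\approx d$, and the TRIP begins at $k\approx d^2nr^2$ (Corollary~\ref{cor:thresholds}). Between the two thresholds, stable recovery is possible although no measurement map of polynomial size has the TRIP.

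The central step is Lemma~\ref{lem:matrix}. It sharpens the easy half of the noncommutative Khintchine inequality \cite{LPP} by a deficit term, which comes from a matrix version of the Welch bound \cite{Welch}. Iterating the lemma bounds the size of a measurement by nuclear norms of many matricisations. These depend on the sensing tensors only through ranks, so cancellations do no harm. Using ranks of matricisations against sums goes back to Nisan \cite{Nisan}, and our sum over two-colourings resembles the expansions for random tensor networks in \cite{Hayden}. For adaptivity we hide a low rank tensor in white noise, as in \cite{MSW}. The upper bounds use standard arguments and are included to show sharpness.

\section{Hierarchical tensors}

\subsection{Dimension trees and ranks}

Let $n,d\geq2$, $N=n^d$ and $D=\{1,\ldots,d\}$. The norm $\|\cdot\|$ of a tensor is the Euclidean one. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For $S\subset D$ let $\cH_S=\bigotimes_{i\in S}\mathbb{R}^n$, and let $\rk_S(\bu)$ be the rank of the matricisation of $\bu$ with row modes $S$. Then \cite{Hack}
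\begin{equation}\label{eq:rk}
\rk_S=\rk_{D\setminus S}\ ,\qquad \rk_{S\cup T}\leq\rk_S\,\rk_T\quad\text{if }S\cap T=\emptyset\ .
\end{equation}

We fix a binary {\em dimension tree} $\mathbb{T}$. Its root is $D$, its leaves are the singletons, and every other node $\alpha$, as well as the root, is the disjoint union of two sons $\alpha',\alpha''$. For a tuple $\br=(r_\alpha)_{\alpha\in\mathbb{T}}$ of positive integers with $r_D=1$, let $\cM_{\leq\br}$ be the closed set of tensors with $\rk_\alpha\leq r_\alpha$ for all $\alpha\in\mathbb{T}$. We write $\cM_{\leq4}$ if all ranks below the root equal $4$.

The set $\cM_{\leq\br}$ is the image of a multi-linear map $\tau$ of $2d-1$ component matrices $B_\alpha$. These have size $n\times r_\alpha$ at a leaf and $r_{\alpha'}r_{\alpha''}\times r_\alpha$ otherwise, and $p$ denotes their total number of entries. One has $\|\tau(B)\|\leq\prod_\alpha\|B_\alpha\|$, and each unit tensor in $\cM_{\leq\br}$ has a representation with all $\|B_\alpha\|\leq1$ \cite{Hack}. Two cases will serve as models.
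\begin{itemize}
\item[(TT)] The non-leaf nodes are the sets $\{1,\ldots,i\}$, and $\cM_{\leq\br}$ consists of the tensors with $\rk_{\{1,\ldots,i\}}\leq r$ for all $i$. By (\ref{eq:rk}) we may take leaf ranks at most $\min\{n,r^2\}$. Put $\rho=nr^2$.
\item[(HT)] The tree is arbitrary and $r_\alpha=r\leq n$ for $\alpha\neq D$. Put $\rho=nr+r^3$.
\end{itemize}
In both cases $p\leq2d\rho$.

\begin{definition}
A tensor $\ba$ has {\em inner rank} at most $k$ if $\rk_\alpha(\ba)\leq k$ for every non-leaf node $\alpha\in\mathbb{T}$.
\end{definition}
Tensors of TT or HT rank at most $k$ have this property for the respective tree. Elementary tensors have inner rank one for every tree.

\subsection{Partition of a tree into blocks}

We say that a set $\alpha$ {\em splits} $\beta$ if it contains some but not all elements of $\beta$.

\begin{lemma}\label{lem:blocks}
Let $2\leq\ell\leq d$. There are an integer $L\geq d/(3\ell)$, non-leaf nodes $\alpha_1,\ldots,\alpha_L$, a partition $D=\beta_0\cup\cdots\cup\beta_L$ with $|\beta_j|\geq\ell$ for $j\geq1$, and indices $\pi(j)\in\{0\}\cup\{j+1,\ldots,L\}$ with the following properties.
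\begin{itemize}
\item[(a)] $\alpha_j$ is the union of $\beta_j$ and some of $\beta_1,\ldots,\beta_{j-1}$.
\item[(b)] Every node splits at most one of $\beta_1,\ldots,\beta_L$.
\item[(c)] For $\chi\in\{0,1\}^{\{0,\ldots,L\}}$ with $\chi_0=0$, let $T_\chi=\bigcup_{\chi_j=1}\beta_j$ and let $s(\chi)$ be the number of $j\geq1$ with $\chi_j\neq\chi_{\pi(j)}$. If $\ba$ has inner rank at most $k$, then $\rk_{T_\chi}(\ba)\leq k^{s(\chi)}$.
\end{itemize}
In case (TT) the blocks are intervals.
\end{lemma}

\begin{proof}
Initially all modes are free. As long as $\ell$ modes are free, choose a minimal node $\alpha_j$ containing at least $\ell$ free modes, let $\beta_j$ be the set of these modes, and declare them no longer free. Minimality gives $|\beta_j|\leq2\ell-2$. The final set $\beta_0$ of free modes, possibly empty, has fewer than $\ell$ elements. Since $L\geq1$, we obtain $d\leq3\ell L$.

For $i<j$, the node $\alpha_i$ is either disjoint from $\alpha_j$ or strictly contained in it. This gives (a). It also shows that a mode lies in $\beta_j$ exactly when $\alpha_j$ is the smallest chosen node containing it. If a node $\alpha$ splits $\beta_j$, then $\alpha_j$ is therefore the smallest chosen node containing $\alpha$, which proves (b).

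Let $\alpha_{\pi(j)}$ be the smallest chosen node strictly containing $\alpha_j$, with $\pi(j)=0$ if there is none. Then $T_\chi$ is the symmetric difference of the $s(\chi)$ nodes $\alpha_j$ with $\chi_j\neq\chi_{\pi(j)}$. We show by induction that the symmetric difference $T$ of $s$ distinct non-leaf nodes satisfies $\rk_T(\ba)\leq k^s$. If several of the nodes are maximal, then $T$ is a disjoint union of symmetric differences of smaller families, and (\ref{eq:rk}) applies. If only $\alpha$ is maximal, then $D\setminus T$ is the disjoint union of $D\setminus\alpha$ and the symmetric difference of the other nodes, and (\ref{eq:rk}) applies again.
\end{proof}

\section{Tensor recovery from measurements of low rank}

Throughout this section $k\geq1$ is an integer and
\begin{equation}\label{eq:gamma}
\ell=\max\{2,\lceil\log_n(16k)\rceil\}\ ,\qquad\gamma=\frac{d}{12000\,k\,\ell}\ .
\end{equation}
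Note that $\ell\leq5+\log_nk$. We have not tried to optimize constants.

\subsection{An inequality for the nuclear norm}

For $M\geq2$ define a random unit vector $\xi\in\mathbb{C}^M$ as follows. Choose an ordered pair $i\neq j$ and a phase $\omega\in\{1,-1,\mathrm{i},-\mathrm{i}\}$ uniformly and independently. Then set
\begin{equation}\label{eq:xi}
\xi=e_i\qquad\text{or}\qquad\xi=(e_i+\omega e_j)/\sqrt2\ ,
\end{equation}
each with probability $1/2$. In either case $\EE\,\xi\xi^*=I/M$. For complex matrices $A_1,\ldots,A_M$ of equal size, let $A^{\rm v}$ and $A^{\rm h}$ be the block matrices obtained by stacking them vertically and horizontally.

\begin{lemma}\label{lem:matrix}
There are $w_0,w_1>0$, depending only on $k$, with $w_0+\sqrt k\,w_1\leq1-1/(4000k)$, such that for $M\geq16k$ and all $A_1,\ldots,A_M$,
\begin{equation}\label{eq:matrix}
\sqrt M\;\EE\Big\|\sum_{\mu=1}^M\xi_\mu A_\mu\Big\|_*\leq w_0\|A^{\rm v}\|_*+w_1\|A^{\rm h}\|_*\ .
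\end{equation}
The same holds with $A^{\rm v}$ and $A^{\rm h}$ exchanged.
\end{lemma}

\begin{proof}
The last claim follows by transposition. Put $X=\sum_\mu\xi_\mu A_\mu$ and
$$S=\EE X^*X=\frac1M\sum_\mu A_\mu^*A_\mu\ ,\qquad S'=\frac1M\sum_\mu A_\mu A_\mu^*\ .$$
We compare
$$F=\EE\|X\|_*\ ,\qquad V=\tr S^{1/2}=\frac{\|A^{\rm v}\|_*}{\sqrt M}\ ,\qquad H=\tr S'^{1/2}=\frac{\|A^{\rm h}\|_*}{\sqrt M}\ .$$

{\em Step 1: a formula for the deficit.} For $t>0$ let $R=(S+t)^{-1}$, $R_X=(X^*X+t)^{-1}$ and
$$G(X)=\sqrt t\,XR_X\ ,\qquad W(X)=tR_X\ ,\qquad\varepsilon_t=t\,(\EE\tr R_X-\tr R)\ .$$
We have $\|G(X)\|\leq1/2$, $0\preceq W(X)\preceq I$ and $G(X)^*G(X)=W(X)-W(X)^2$. Moreover,
\begin{align*}
\|G(X)-\sqrt t\,XR\|_F^2+\|W(X)-tR\|_F^2&=t\tr\big[(R_X-R)(X^*X+t)(R_X-R)\big]\\
&=t\tr\big[R_X-2R+R(X^*X+t)R\big]\ .
\end{align*}
Taking expectations gives
\begin{equation}\label{eq:eps}
\EE\|G(X)-\sqrt t\,XR\|_F^2+\EE\|W(X)-tR\|_F^2=\varepsilon_t\ .
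\end{equation}
From $\sqrt s=\frac1\pi\int_0^\infty\big(1-\frac t{s+t}\big)\frac{dt}{\sqrt t}$ we obtain
\begin{equation}\label{eq:deficit}
V-F=\frac1\pi\int_0^\infty\varepsilon_t\,\frac{dt}{\sqrt t}\geq0\ .
\end{equation}

{\em Step 2: a small deficit forces nearly orthogonal ranges.} Fix $t$ and let $\eta=\sqrt{2\varepsilon_t}$. Write $G_i=G(A_i)$, and let $G$ and $W$ be the values of $G(\cdot)$ and $W(\cdot)$ at $Y=(A_i+\omega A_j)/\sqrt2$. Let $\|\cdot\|_2$ denote the root mean square of the Frobenius norm over $i\neq j$ and $\omega$. Each case in (\ref{eq:xi}) has probability $1/2$, so (\ref{eq:eps}) bounds each of
$$\|G_i-\sqrt t\,A_iR\|_2\ ,\qquad\|G-\sqrt t\,YR\|_2\ ,\qquad\|W-tR\|_2$$
by $\eta$. Put $Z=(G_i+\omega G_j)/\sqrt2$. Since $\EE\,\omega=0$, we have $\|Z-\sqrt t\,YR\|_2\leq\eta$, and hence $\|G-Z\|_2\leq2\eta$. With $\|G\|\leq1/2$ and $\|Z\|\leq1/\sqrt2$ this yields
$$\|G^*G-Z^*Z\|_2\leq(1+\sqrt2)\,\eta\ .$$
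Let $Q=tR-(tR)^2$, which is not random. Then $G^*G-Q=(tR-\frac12)^2-(W-\frac12)^2$. Both matrices being squared have spectral norm at most $1/2$, so $\|G^*G-Q\|_2\leq\eta$. Altogether $\|Z^*Z-Q\|_2\leq(2+\sqrt2)\eta$. On the other hand,
$$Z^*Z=\tfrac12(G_i^*G_i+G_j^*G_j)+\tfrac\omega2\,G_i^*G_j+\tfrac{\overline\omega}2\,G_j^*G_i\ ,$$
and the random variables $1,\omega,\overline\omega$ are orthonormal. Therefore $\|Z^*Z-Q\|_2^2\geq\frac12\|G_i^*G_j\|_2^2$, that is,
\begin{equation}\label{eq:pairs}
\|G_i^*G_j\|_2^2\leq4(2+\sqrt2)^2\varepsilon_t\leq48\,\varepsilon_t\ .
\end{equation}

{\em Step 3: nearly orthogonal ranges make $H$ large.} Let $\Sigma=\frac1M\sum_iG_iG_i^*$. By (\ref{eq:pairs}) and $\|G_i\|\leq1/2$,
$$\tr\Sigma^2=\frac1{M^2}\sum_{i,j}\|G_i^*G_j\|_F^2\leq48\,\varepsilon_t+\frac{\tr\Sigma}{4M}\ .$$
Also $G_iG_i^*\preceq A_iA_i^*/t$, so $\Sigma\preceq S'/t$. Put $\lambda=1/(16k)\geq1/M$, and let $s_\nu$ be the eigenvalues of $S'$. We apply $\sigma-\sigma^2/\lambda\leq\min\{\sigma,\lambda/4\}$ to the eigenvalues of $\Sigma$ and use Weyl's monotonicity principle. This gives
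\begin{equation}\label{eq:welch}
\frac34\tr\Sigma\leq\frac{48}\lambda\,\varepsilon_t+\sum_\nu\min\Big\{\frac{s_\nu}t,\frac\lambda4\Big\}\ .
\end{equation}
The squared singular values of $G_i$ are $ts/(s+t)^2$, where $s$ runs through those of $A_i$. Furthermore,
$$\frac1\pi\int_0^\infty\frac{ts}{(s+t)^2}\frac{dt}{\sqrt t}=\frac{\sqrt s}2\ ,\qquad\frac1\pi\int_0^\infty\min\Big\{\frac st,\frac\lambda4\Big\}\frac{dt}{\sqrt t}=\frac2\pi\sqrt{\lambda s}\ .$$
Let $F_1=\frac1M\sum_i\|A_i\|_*$. Integrating (\ref{eq:welch}) and using (\ref{eq:deficit}), we find
$$\frac38F_1\leq\frac{48}\lambda(V-F)+\frac23\sqrt\lambda\,H\ .$$
By concavity of $\tr(\cdot)^{1/2}$ we have $\EE\|Y\|_*\leq V$. Hence $F\leq(F_1+V)/2$, or $F_1\geq V-2(V-F)$. It follows that $\frac38V\leq\frac{49}\lambda(V-F)+\frac23\sqrt\lambda\,H$. This is (\ref{eq:matrix}) with
$$w_0=1-\frac1{784k}\cdot\frac38\ ,\qquad w_1=\frac1{784k}\cdot\frac1{6\sqrt k}\ ,$$
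and $w_0+\sqrt k\,w_1=1-5/(18816k)$.
\end{proof}

The complex phases are needed. If the $A_\mu$ are anticommuting symmetric orthogonal matrices and $\omega=\pm1$, then $F=V=H$.

\subsection{The span of low rank tensors}

Let $P$ be the orthogonal projection onto an $m$-dimensional subspace. Then the mean of $\|P\bu\|^2$ over any isotropic distribution of unit tensors is $m/N$. We show that if the subspace is spanned by tensors of low rank, the typical value can be exponentially smaller.

\begin{theorem}\label{thm:span}
Let $d\geq\ell$. There is a random unit tensor $\bu\in\cM_{\leq4}$, whose law depends only on $\mathbb{T}$, $n$ and $k$, with the following property. For all $\ba_1,\ldots,\ba_m$ of inner rank at most $k$, the orthogonal projection $P$ onto their span satisfies
$$\EE\|P\bu\|\leq\sqrt2\,m\,N^{-1/2}e^{-\gamma}\ .$$
\end{theorem}

\begin{proof}
Take the blocks of Lemma~\ref{lem:blocks} and put $M_j=n^{|\beta_j|}$, so that $M_j\geq16k$ for $j\geq1$. Let $\bx=\bx_0\otimes\cdots\otimes\bx_L$ have independent factors. Here $\bx_0$ is a uniformly chosen canonical basis tensor of $\cH_{\beta_0}$, and $\bx_j$, $j\geq1$, has the law (\ref{eq:xi}) in the complexification of $\cH_{\beta_j}$. Each $\bx_j$ has at most two nonzero entries, so Lemma~\ref{lem:blocks}(b) gives $\rk_\alpha(\bx)\leq2$ at every node. Thus $\operatorname{Re}\bx$ and $\operatorname{Im}\bx$ lie in $\cM_{\leq4}$. Let $\bu$ be the one of larger norm, normalized. Since $P$ is real, $\|P\bu\|\leq\sqrt2\,\|P\bx\|$.

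Let $\bq_1,\ldots,\bq_{m'}$, $m'\leq m$, be an orthonormal basis of the span. Consider the tensor with one additional mode
$$\bq=\sum_{\nu=1}^{m'}e_\nu\otimes\bq_\nu=\sum_{i=1}^mc_i\otimes\ba_i\ ,\qquad\|\bq\|^2=m'\ ,$$
where the $c_i\in\mathbb{R}^{m'}$ are suitable coefficient vectors. Contracting $\bq$ with $\bx$ gives a column vector whose nuclear norm is $\|P\bx\|$.

We now undo the contractions one at a time, assigning each block either to the rows ($\chi_j=0$) or to the columns ($\chi_j=1$). The additional mode always belongs to the rows. First we assign $\beta_0$ to the rows. By Jensen's inequality, the norm of the resulting column vector is at least $\sqrt{M_0}\,\EE_{\bx_0}\|P\bx\|$.

Next we treat $j=L,L-1,\ldots,1$. Suppose that $\chi_0,\chi_{j+1},\ldots,\chi_L$ have been assigned, and condition on $\bx_1,\ldots,\bx_{j-1}$. The current matrix has the form $\sum_\mu\bx_j(\mu)A_\mu$. Assigning $\beta_j$ to the rows produces $A^{\rm v}$, and assigning it to the columns produces $A^{\rm h}$. The value $\chi_{\pi(j)}$ is already known. We apply that version of Lemma~\ref{lem:matrix} which gives weight $w_0$ to the choice $\chi_j=\chi_{\pi(j)}$ and weight $w_1$ to the other choice. After all steps,
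$$\sqrt N\;\EE\|P\bx\|\leq\sum_\chi w_0^{L-s(\chi)}w_1^{s(\chi)}\|Q_\chi\|_*\ ,$$
where $Q_\chi$ is the matricisation of $\bq$ with column modes $T_\chi$.

By Lemma~\ref{lem:blocks}(c), $Q_\chi$ has rank at most $mk^{s(\chi)}$, whatever the size of the $c_i$. Since $\|Q_\chi\|_F\leq\sqrt m$, we get $\|Q_\chi\|_*\leq mk^{s(\chi)/2}$. The map $\chi\mapsto\{j:\chi_j\neq\chi_{\pi(j)}\}$ is a bijection onto the subsets of $\{1,\ldots,L\}$. Consequently
$$\sqrt N\;\EE\|P\bx\|\leq m\,(w_0+\sqrt k\,w_1)^L\leq m\,e^{-L/(4000k)}\leq m\,e^{-\gamma}\ .$$
\end{proof}

\subsection{Lower bound for stable recovery}

A {\em scheme of rank $k$ with $m$ measurements} accesses an unknown $\bff\in\cH_d$ through the exact values $\langle\ba_i,\bff\rangle$, $i=1,\ldots,m$. Each $\ba_i$ has inner rank at most $k$ and may depend on a random seed and on the earlier values. The sensing tensors and the output are arbitrary measurable functions of these data.

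\begin{theorem}[Stable recovery]\label{thm:adaptive}
Let $d\geq\ell$ and $K\geq1$. Suppose that a scheme of rank $k$ with $m$ measurements solves one of the following problems for every $\bff\in\cH_d$, with probability at least $2/3$.
\begin{itemize}
\item[(a)] Find a tensor $\hat\bff$, of any rank, with $\|\bff-\hat\bff\|\leq K\dist(\bff,\cM_{\leq4})$.
\item[(b)] Find a number $y$ with $\|\bff\|\leq y\leq K\|\bff\|$.
\end{itemize}
Then
$$K\,m^{3/2}\geq\frac1{60}\,e^\gamma\ .$$
\end{theorem}

\begin{proof}
Let $\mathbf{g}$ have independent standard normal entries, put $\sigma=1/(25K\sqrt N)$, and let $\bu$ be the random tensor of Theorem~\ref{thm:span}, independent of $\mathbf{g}$. We compare the inputs $\sigma\mathbf{g}$ and $\bu+\sigma\mathbf{g}$. By Markov's inequality, $\|\sigma\mathbf{g}\|\leq1/(5K)$ with probability at least $24/25$. On this event both inputs are within $1/(5K)$ of $\cM_{\leq4}$. In case (a) put $y=\|\hat\bff\|$. In both cases a correct output then satisfies $y\leq2/5$ for the first input and $y\geq3/5$ for the second. The probabilities of $\{y>1/2\}$ under the two inputs thus differ by at least $1/3-2/25>1/4$.

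Now fix the seed and $\bu$. Let $\bq_1,\ldots,\bq_m$ be the Gram--Schmidt orthonormalization of the sensing tensors, with $\bq_i=0$ if $\ba_i$ lies in the span of its predecessors. Observing the $\langle\ba_i,\bff\rangle$ is equivalent to observing the $\langle\bq_i,\bff\rangle$. Conditionally on the earlier observations, $\langle\bq_i,\bff\rangle$ is normal with variance $\sigma^2$ whenever $\bq_i\neq0$. Its mean is $0$ for the first input and $\langle\bq_i,\bu\rangle$ for the second. These two laws have total variation distance at most $|\langle\bq_i,\bu\rangle|/(\sigma\sqrt{2\pi})$. Coupling them step by step, we see that the laws of the complete observations have distance at most
$$\frac1{\sigma\sqrt{2\pi}}\;\EE_0\sum_{i=1}^m|\langle\bq_i,\bu\rangle|\leq\frac{\sqrt m}{\sigma\sqrt{2\pi}}\;\EE_0\|P\bu\|\ .$$
Here $\EE_0$ refers to the run on the first input, and $P$ projects onto the span of the sensing tensors of that run. This $P$ does not depend on $\bu$. Averaging over $\bu$ and the seed, Theorem~\ref{thm:span} gives
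$$\frac14\leq\frac{25}{\sqrt\pi}\,K\,m^{3/2}e^{-\gamma}\leq15\,K\,m^{3/2}e^{-\gamma}\ .$$
\end{proof}

Part (a) applies a fortiori to quasi-optimal approximation in any $\cM_{\leq\br}\supset\cM_{\leq4}$. Part (b) applies to every Johnson--Lindenstrauss distribution whose rows have inner rank at most $k$. The rows need not be independent or isotropic. For $k=1$ the bound is exponential in $d$.

\subsection{Restricted isometry property}

Following \cite{RSS14}, we say that $\cA$ has the TRIP on $\cM_{\leq\br}$ with constant $\delta\in(0,1)$ if
$$(1-\delta)\|\bv\|^2\leq\|\cA\bv\|^2\leq(1+\delta)\|\bv\|^2\qquad\text{for all }\bv\in\cM_{\leq\br}\ .$$
Summing over the canonical basis tensors shows that such a map satisfies
\begin{equation}\label{eq:trace}
(1-\delta)N\leq\|\cA\|_F^2=\sum_i\|\ba_i\|^2\leq(1+\delta)N\ .
\end{equation}
Theorem~\ref{thm:span} already excludes the TRIP for small $k$, even after preconditioning.

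\begin{corollary}
Let $d\geq\ell$, and let $\cA$ consist of $m$ sensing tensors of inner rank at most $k$. If $T\cA$ has the TRIP on $\cM_{\leq4}$ with constant $\delta$ for some matrix $T$, then $m\geq\sqrt{(1-\delta)/(2+2\delta)}\;e^\gamma$.
\end{corollary}

\begin{proof}
We have $\sqrt{1-\delta}\leq\|T\cA\bu\|\leq\|T\cA\|_F\|P\bu\|$. Now use (\ref{eq:trace}) for $T\cA$ and take expectations.
\end{proof}

For $\cA$ itself a much stronger bound holds. The reason is that a sensing tensor of low rank correlates too well with some element of $\cM_{\leq\br}$.

\begin{theorem}[TRIP]\label{thm:trip}
Consider case (TT) or (HT) with $r\geq2$. Put $\ell'=\max\{\ell,\,2\lceil\log_nr\rceil+1\}$ and assume $d\geq\ell'$. If $m$ sensing tensors of inner rank at most $k$ have the TRIP on $\cM_{\leq\br}$ with constant $\delta$, then
$$m\geq\frac{1-\delta}{1+\delta}\,\Big(1+\frac18\sqrt{\frac\rho k}\,\Big)^{d/(3\ell')}\ .$$
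\end{theorem}

The proof gains a fixed factor in each block by means of the following lemma.

\begin{lemma}\label{lem:gain}
Let $\Gamma\in\mathbb{R}^{M\times M}$ be positive semidefinite with trace $M$ and rank at most $k\leq M/16$. Let $\Pi$ be a random orthogonal projection of rank $s$ with $\EE\,\Pi=(s/M)I$. Then there are a realization of $\Pi$, a canonical basis vector $e$ and a unit vector $x\in\mathbb{R}e+\operatorname{ran}\Pi$ such that
$$\langle x,\Gamma x\rangle\geq1+\tfrac12\sqrt{s/k}\ .$$
\end{lemma}

\begin{proof}
Choose $e$ uniformly and independently of $\Pi$. Put $z=\sqrt{M/s}\;\Pi\,\Gamma^{1/2}e$ and $t=\sqrt{s/k}$. Then $\EE\langle e,\Gamma e\rangle=1$ and $\EE\|z\|^2=\frac1s\EE\tr\Pi\Gamma=1$. The Cauchy--Schwarz inequality gives
$$\EE\langle z,\Gamma z\rangle=\frac1s\,\EE\tr\big[(\Pi\Gamma\Pi)^2\big]\geq\frac1{s^2}\,\EE(\tr\Pi\Gamma)^2\geq1\ .$$
Since $\Gamma$ has at most $k$ nonzero eigenvalues, $\tr\Gamma^{3/2}\geq M^{3/2}/\sqrt k$ and $\tr\Gamma^{1/2}\leq\sqrt{kM}$. Hence
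$$\EE\langle e,\Gamma z\rangle=\frac{\sqrt s}{M^{3/2}}\tr\Gamma^{3/2}\geq t\ ,\qquad\EE\langle e,z\rangle=\frac{\sqrt s}{M^{3/2}}\tr\Gamma^{1/2}\leq\frac{\sqrt{sk}}M\leq\min\Big\{\frac t{16},\frac14\Big\}\ .$$
For $x=e+z$ we obtain
$$\frac{\EE\langle x,\Gamma x\rangle}{\EE\|x\|^2}\geq\frac{1+t}{1+\min\{t/16,1/4\}}\geq1+\frac t2\ .$$
Some nonzero realization of $x$ attains this ratio, and we normalize it.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:trip}]
Apply Lemma~\ref{lem:blocks} with $\ell'$ in place of $\ell$, and put $M_j=n^{|\beta_j|}$. For each $j\geq1$ we first construct a random coordinate subspace of $\cH_{\beta_j}$ of dimension $s\geq\rho/16$. Its elements will have rank at most $r-1$ across all relevant splittings of $\beta_j$.

In case (TT), divide the interval $\beta_j$ into a left part, a single mode and a right part. Both outer parts can be given at least $\lceil\log_nr\rceil$ modes. Select $r-1$ multi-indices of each outer part uniformly at random, and all $n$ indices of the middle mode. The product of these index sets spans a subspace of dimension $s=n(r-1)^2$. For every splitting into two intervals, one side carries at most $r-1$ multi-indices.

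In case (HT), select $r-1$ random indices in each of three modes, or else $r-1$ random indices in one mode and all $n$ in a second. In each remaining mode select one random index. The better choice gives $s=\max\{(r-1)^3,n(r-1)\}$. For every splitting, one side again carries at most $r-1$ multi-indices. In both cases $s\geq\rho/16$, and the projection $\Pi$ onto the subspace satisfies $\EE\,\Pi=(s/M_j)I$.

By (\ref{eq:trace}), some sensing tensor $\ba$ has $\|\ba\|^2\geq(1-\delta)N/m$. Put $\ba^0=\ba$ and $\theta=1+\frac18\sqrt{\rho/k}$. Suppose that $\ba^{j-1}\neq0$ has been obtained from $\ba$ by contraction with $\bx_1,\ldots,\bx_{j-1}$ on the blocks $\beta_1,\ldots,\beta_{j-1}$. Let $U$ be its matricisation with row modes $\beta_j$. By Lemma~\ref{lem:blocks}(a), $U$ arises from the $\alpha_j$-matricisation of $\ba$ by multiplication from the left and from the right. It thus has rank at most $k$. Lemma~\ref{lem:gain} with $\Gamma=M_jUU^{\mathsf T}/\|U\|_F^2$ provides a unit tensor $\bx_j$, of rank at most $r$ across the relevant splittings, such that the next contraction satisfies
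$$\|\ba^j\|^2\geq\frac\theta{M_j}\,\|\ba^{j-1}\|^2\ .$$
Finally let $\bx_0$ be the basis tensor at an entry of $\ba^L$ of largest modulus. By Lemma~\ref{lem:blocks}(b), the unit tensor $\bx=\bx_0\otimes\cdots\otimes\bx_L$ belongs to $\cM_{\leq\br}$. Therefore
$$1+\delta\geq\|\cA\bx\|^2\geq\langle\ba,\bx\rangle^2\geq\theta^L\,\frac{\|\ba\|^2}N\geq\theta^L\,\frac{1-\delta}m\ .$$
\end{proof}

The assumption $r\geq2$ cannot be dropped. For $n=2$, the real and imaginary parts of $(e_1+\mathrm{i}e_2)^{\otimes d}$ have rank at most two. They form an exact isometry on real elementary tensors, with $m=2$; compare the orthogonal tensors of \cite{LNSU}.

\subsection{Random measurement maps of low rank}

We use a Gaussian version of the tree sketch of \cite{Ahle}; for tensor trains see also \cite{RR,CDF,CEMT}. For each node $\alpha\neq D$ we define a linear map $S_\alpha$ on $\cH_\alpha$. If $n^{|\alpha|}\leq k$, it is the identity. Otherwise $S_\alpha=\Omega_\alpha$ at a leaf and $S_\alpha=\Omega_\alpha(S_{\alpha'}\otimes S_{\alpha''})$ at the other nodes. The $\Omega_\alpha$ are independent matrices with $k$ rows and independent $\mathcal{N}(0,1/k)$ entries, and $J\leq2d-2$ denotes their number. Put $S=S_{D'}\otimes S_{D''}$ and $\ba=S^{\mathsf T}g$, with an independent standard normal vector $g$. Then $\rk_\alpha(\ba)\leq k$ at every node, including the leaves. Let $\cA$ consist of $m$ independent copies of $\ba/\sqrt m$.

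\begin{theorem}\label{thm:upper}
There are absolute constants $C,C_0$ such that the following holds for every tree and every rank tuple $\br$.
\begin{itemize}
\item[(a)] Let $m\geq Ce^{4J/k}\,p\log d$ and $\bff\in\cH_d$. With probability at least $3/4$, a minimizer $\hat\bff$ of $\|\cA\bv-\cA\bff\|$ over $\bv\in\cM_{\leq\br}$ exists, and every minimizer satisfies $\|\bff-\hat\bff\|\leq9\dist(\bff,\cM_{\leq\br})$.
\item[(b)] Let $\delta\in(0,1)$, $h=p\log(C_0d/\delta)$ and $m=\lceil C\delta^{-2}h\exp(24\sqrt{Jh/k})\rceil$. With probability at least $1-3e^{-h}$, $\cA$ has the TRIP on $\cM_{\leq\br}$ with constant $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
For a fixed matrix $U$ with $\|U\|_F=1$, the variable $\|\Omega_\alpha U\|_F^2$ is a convex combination of variables with law $\chi_k^2/k$. Its mean is $1$. For an integer $\nu\geq1$, its $\nu$-th moment is at most $\prod_{i<\nu}(1+2i/k)\leq e^{\nu(\nu-1)/k}$. Applying the $J$ matrices successively, we get for every unit tensor $\bv$
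\begin{equation}\label{eq:moments}
\EE\|S\bv\|^2=1\ ,\qquad\EE\|S\bv\|^{2\nu}\leq e^{J\nu(\nu-1)/k}\ .
\end{equation}
Given $S$, the variable $\langle\ba,\bv\rangle$ is centred normal with variance $\|S\bv\|^2$.

(a) We use the small ball method \cite{KM}. By (\ref{eq:moments}), $\EE\langle\ba,\bv\rangle^4\leq\kappa:=3e^{2J/k}$. Since $(y-\kappa)_+\leq y^2/(4\kappa)$,
$$\int_0^\kappa\mathbb{P}\big(\langle\ba,\bv\rangle^2>t\big)\,dt=\EE\min\{\langle\ba,\bv\rangle^2,\kappa\}\geq\frac34\ .$$
The sets $\{\ba:\langle\ba,\tau(B)-\tau(B')\rangle^2>t\}$ are defined by one polynomial inequality of degree at most $4d-2$ in $2p+1$ parameters. A class defined by one such inequality of degree $\Delta$ in $s$ parameters has VC dimension $O(s\log2\Delta)$ \cite[Chapter 8]{AB}. For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{v/m})$ \cite[Section 8.3]{Ver}. For large $C$ this deviation is therefore at most $1/(4\kappa)$ with probability $7/8$. Integrating over $t\in[0,\kappa]$ gives
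$$\|\cA(\bv-\bv')\|^2\geq\tfrac12\|\bv-\bv'\|^2\qquad\text{for all }\bv,\bv'\in\cM_{\leq\br}\ .$$
In particular a minimizer exists. Let $\bff^*$ be a best approximation of $\bff$ in $\cM_{\leq\br}$. By Markov's inequality, $\|\cA(\bff-\bff^*)\|^2\leq8\|\bff-\bff^*\|^2$ with probability $7/8$. On both events,
$$\|\hat\bff-\bff^*\|\leq\sqrt2\,\|\cA(\hat\bff-\bff^*)\|\leq2\sqrt2\,\|\cA(\bff-\bff^*)\|\leq8\|\bff-\bff^*\|\ .$$

(b) As in \cite{RSS17}, cover the spectral norm unit ball of each component matrix at scale $\epsilon=\delta/(32d)$. The image of these nets under $\tau$ is a set $\mathcal{E}$ of tensors of norm at most one, with $|\mathcal{E}|\leq(3/\epsilon)^p\leq e^h$ if $C_0\geq96$. Replace the components one at a time. This writes each unit $\bv\in\cM_{\leq\br}$ as an element of $\mathcal{E}$ plus $2d-1$ elements of $\cM_{\leq\br}$ of norm at most $\epsilon$.

Put $\Lambda=\exp(12\sqrt{Jh/k})$. For a unit tensor $\bv$, Markov's inequality and (\ref{eq:moments}) with $\nu=\lceil6\sqrt{kh/J}\rceil$ give $\mathbb{P}(\|S\bv\|^2>\Lambda)\leq e^{-36h}$. (For $J=0$ this is trivial.) Since $J\leq p\leq h$, the Cauchy--Schwarz inequality shows that
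$$Y=\langle\ba,\bv\rangle^2\,\mathbf{1}\{\|S\bv\|^2\leq\Lambda\}$$
has mean between $1-e^{-17h}\geq1-\delta/8$ and $1$. Its subexponential norm is $O(\Lambda)$. For large $C$, Bernstein's inequality shows that the average of $m$ copies of $Y$ is within $\delta/4$ of $1$, except with probability $2e^{-2h}$. If $C_0$ is large in terms of $C$, then $m\leq e^{26h}$, so no truncation occurs except with probability $e^{-10h}$. By a union bound, with probability at least $1-3e^{-h}$,
$$\big|\,\|\cA\bv\|^2-\|\bv\|^2\big|\leq\tfrac\delta4\|\bv\|^2\qquad\text{for all }\bv\in\mathcal{E}\ .$$
Let $\vartheta$ be the supremum of $\|\cA\bv\|$ over unit tensors in $\cM_{\leq\br}$. The decomposition above yields $\vartheta\leq1+\delta/8+\delta\vartheta/16$, so $\vartheta\leq1+\delta/4$. It also yields $\|\cA\bv\|\geq(1-\delta/4)(1-\delta/16)-\delta\vartheta/16\geq1-\delta/2$ for every such tensor. The TRIP follows.
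\end{proof}

For the balanced tree with $d$ a power of two, let $s$ be the least power of two with $n^s>k$. Then $J\leq2d/s$ and $\ell\leq6s$, so $J\leq12d/\ell$. Hence the exponent $\gamma$ in Theorem~\ref{thm:adaptive} is optimal up to an absolute constant for this tree. For any other tree it is optimal up to a factor $O(\ell)$.

\begin{corollary}\label{cor:thresholds}
Consider case (TT) or (HT) as $d\to\infty$, with $n$ and $r$ bounded by a fixed power of $d$, and allow a number of measurements polynomial in $d$.
\begin{itemize}
\item[(a)] If $r\geq4$, quasi-optimal approximation in $\cM_{\leq\br}$ with a polynomial factor $K$ requires $k=\Omega(d/\log^2d)$. It is possible, with $K=9$, for $k=\lceil d/\log d\rceil$. For $k=d$, $O(p\log d)$ measurements suffice.
\item[(b)] If $r\geq2$, the TRIP with $\delta=1/2$ requires $k=\Omega(d^2\rho/\log^4d)$. It is possible for $k=\lceil d^2\rho/\log d\rceil$. For $k=\lceil d^2\rho\log d\rceil$, $O(p\log d)$ measurements suffice.
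\end{itemize}
\end{corollary}

\begin{proof}
For the lower bounds we may assume $k\leq d^2\rho$. Then $\ell,\ell'=O(\log d)$, and we insert $\log m=O(\log d)$ into Theorems~\ref{thm:adaptive} and~\ref{thm:trip}. The upper bounds follow from Theorem~\ref{thm:upper} with $J\leq2d$ and $p\leq2d\rho$.
\end{proof}

\section{Concluding remarks}

We have located two thresholds for the rank of the sensing tensors, up to logarithmic factors and under the assumptions of Corollary~\ref{cor:thresholds}. Stable recovery from polynomially many measurements needs rank about $d$, and neither adaptivity nor exact arithmetic lowers this requirement. The TRIP needs rank about $d$ times the number of parameters of the unknown. The failure of the TRIP for tensor completion noted in \cite{RSS14} thus extends to every measurement map of polynomial size below that rank. Convergence proofs for such maps have to rely on another property.

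Several questions remain open. Our lower bounds assume that all sensing tensors have low rank on the tree of the unknown, and we do not treat a different tree for each measurement. For tensor trains a factor of order $1+\log_nk$ separates the exponents in Theorems~\ref{thm:adaptive} and~\ref{thm:upper}(a). Theorem~\ref{thm:adaptive}(a) does not cover target ranks below four. For the TRIP after linear preconditioning we have only placed the threshold between the two values above. Finally, Theorem~\ref{thm:upper}(a) counts measurements and makes no claim about the cost of the least squares problem.

\end{document}
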